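# REGRESSION SELECTION FOR CURRENT STATUS DATA UNDER THE ADDITIVE HAZARDS MODEL WHEN THE UNOBSERVED EVENT AFFECTS THE COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** With current status data, a time-dependent covariate continues to be recorded after the event has occurred unnoticed, so it may be a symptom and not a risk factor. The adaptive Lasso of Zhang and Wang [1] can then select a pure symptom. We show that the two can be separated under the additive hazards model with no model for the effect of the event on the covariates. The covariates must be bounded and recorded up to the monitoring time. Among event-free subjects they must be nondegenerate and change little over short lags. Monitoring times must be spread over an interval and be either independent or governed by an estimable proportional hazards model. A polynomial-time procedure then selects the correct variables when the nonzero effects are large enough, even with many more covariates than subjects. Under independent censoring its estimation rate is minimax optimal in a sparse regime. In that case, for a fixed set of risk factors and a hazard bounded away from zero, a one-step refit is root-$n$ asymptotically normal. The refit is semiparametrically efficient under further conditions, chiefly that the covariates never reveal the event status with near certainty.

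**Keywords:** Additive hazards model; current status data; internal covariates; adaptive Lasso; minimax rate; semiparametric efficiency

**2010 MR Subject Classification:** 62N02; 62J07; 62G20

## 1 Introduction

In tumorigenicity experiments and cross-sectional surveys, each subject is examined once, and the examination shows only whether an event has already happened. A main purpose of collecting such current status data is to find the covariates on which the risk of the event depends.

For the additive hazards model, Lin, Oakes and Ying [2] reduced estimation to a Cox-type partial likelihood, and Martinussen and Scheike [3] obtained an efficient estimator. Zhang and Wang [1] combined the partial likelihood with the adaptive Lasso of Zou [4], for a fixed number of possibly time-dependent covariates. Other hazard models with interval-censored data are treated in [5, 6], and variable selection for the Cox model in [7].

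These methods equate the probability of being event-free, given the covariate history, with the exponential of minus the cumulative hazard. This is correct for external covariates [8], which the event cannot influence. However, the event is hidden, and part of the recorded history may come after it. The application in [1] illustrates the concern: two of the three selected variables measure change in body weight, which a liver tumor could itself alter. With right-censored data one uses each history only up to the event. Here the time at which to cut the history is never observed.

The closest earlier work on internal covariates is of two kinds. Van der Laan and Robins [9] and Andrews, van der Laan and Robins [10] allow them as auxiliary variables, but estimate functionals of the marginal distribution or a regression on baseline covariates. Joint models, such as the selection method of Yi, Tang and Sun [11], specify the covariate process. To our knowledge, no existing result recovers the hazard coefficients of internal covariates from current status data while leaving their response to the event unrestricted. We call this response *feedback*.

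We obtain three results under conditions (C1)–(C3) of Section 3 and a bound on the short-term variation of the covariates. Here $n$ is the sample size, $p$ is the number of covariates, and $q$ bounds the number of nonzero coefficients.

1. Under arbitrary feedback, the coefficients can be estimated, and selected when they are large enough, in high dimension. This holds for both censoring schemes of [1], given a sufficiently accurate estimate of the censoring coefficients in the dependent case (Theorem 3.1).
2. Under independent censoring, if the covariates vary on a time scale $\epsilon$, the minimax error is of order $\epsilon^{-1}\sqrt{q\log p/n}$, provided $p\to\infty$, $q\le\sqrt p$ and $q\sqrt{\log p/n}\le\epsilon$ (Theorem 3.2).
3. Under independent censoring, with a fixed active set, a hazard bounded away from zero and $\log p=o(\sqrt n)$, a refitted estimator has the oracle property. Under an additional condition (C4), we compute the semiparametric information and show that this estimator attains it (Theorem 4.1).

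Several tools are borrowed. The martingale description of the model comes from the theory of random times, and the construction in Lemma 2.1(2) is that of Jeanblanc and Song [12]. Our estimating function is related to Price's covariance equation [13] and to the exponential reweighting used in structural nested models [14]. Estimation by monotone operators follows [15], and the use of a growing, regularized set of moments follows [16, 17].

Section 2 describes the model and the estimating function. Section 3 gives the selection procedure and its minimax optimality. Section 4 treats the oracle property and efficiency, and Section 5 the computation. Section 6 contains examples, and Section 7 concludes.

## 2 Notations and Models

Consider $n$ independent copies of $(T,Z,C)$. Here $T\in(0,\infty]$ is the event time, $C\in(0,\tau]$ is the monitoring time, and $Z$ is a bounded $p$-dimensional process on $[0,\tau]$ with right-continuous paths having left limits. We observe
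$$O=\big(C,\ \delta=I(T>C),\ \{Z(t):t\le C\}\big).$$
The path after $C$ is latent. Let $\mathcal F_t=\sigma\{Z(s):s\le t\}$ and $\mathcal G_t=\mathcal F_t\vee\sigma\{I(T\le s):s\le t\}$. The additive hazards model states that
$$M(t)=I(T\le t)-\int_0^{t\wedge T}\lambda(u)\,du\ \text{ is a $\mathcal G_t$-martingale},\qquad \lambda(t)=\lambda_0(t)+\beta_0'Z(t)\ge0, \tag{2.1}$$
where $\lambda_0$ is an unknown bounded measurable function. The dynamics of $Z$ may change in any way at $T$. Write
$$Z^*(t)=\int_0^tZ(u)\,du,\quad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du,\quad \Lambda=\Lambda_0+\beta_0'Z^*,$$
$$X(t)=I(T>t)e^{\Lambda(t)},\qquad \pi(t)=P(T>t\mid\mathcal F_t).$$
The Euclidean norm and the operator norm are denoted by $\|\cdot\|$.

**Lemma 2.1** (1) Model (2.1) holds if and only if
$$E\{\phi X(t)\}=E\{\phi X(s)\}\quad\text{for all $s\le t$ and bounded $\mathcal F_s$-measurable $\phi$}, \tag{2.2}$$
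that is, if and only if $L=\pi e^{\Lambda}$ is an $\mathcal F_t$-martingale.

(2) Conversely, fix a law of $Z$ and a hazard $\lambda$ of the form (2.1). Let $L\ge0$ be a right-continuous $\mathcal F_t$-martingale with $L(0)=1$. Suppose that on each interval $[s,\tau]$, $s>0$, the process $\pi=Le^{-\Lambda}$ is bounded by a constant less than one. Then there is a time $T$ satisfying (2.1) with $P(T>t\mid\mathcal F_t)=\pi(t)$.

**Proof** (1) We have $dX=-e^{\Lambda}dM$, and $e^{\pm\Lambda}$ are bounded, continuous and adapted. Hence $M$ is a $\mathcal G_t$-martingale exactly when $X$ is. For $t\ge s$, $X(t)$ vanishes outside $\{T>s\}$, and on this event $\mathcal G_s$ and $\mathcal F_s$ have the same trace. Thus the martingale property of $X$ is (2.2). Finally, $E\{X(t)\mid\mathcal F_t\}=L(t)$.

(2) For $0<u\le t\le\tau$ put
$$F_u(t)=\{1-\pi(t)\}\exp\Big\{-\int_u^t\frac{\pi(s)\lambda(s)}{1-\pi(s)}ds\Big\}.$$
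Since $d\pi=e^{-\Lambda}dL-\pi\lambda\,dt$, the product rule shows that $F_u$ is a bounded martingale on $[u,\tau]$. The function $u\mapsto F_u(\tau)$ is continuous and nondecreasing with values in $[0,1]$. Its mean $1-E\pi(u)$ tends to zero as $u\downarrow0$. Given $Z$, draw $T$ from this distribution function, putting the remaining mass at infinity. Then $P(T\le u\mid\mathcal F_u)=F_u(u)=1-\pi(u)$, and part (1) applies. ∎

External covariates have $L\equiv1$. Feedback multiplies the usual survival formula by an unknown martingale, which may depend on the whole history of all $p$ covariates. We next construct an estimating function that does not involve it.

### 2.1 Independent Censoring

Suppose that $C$ is independent of $(T,Z)$ and has an unknown law $G$. Fix a window $J=[t_1,t_2]\subset(0,\tau)$ and a length $h\le|J|/3$. Cut from $J$ as many consecutive blocks of length $3h$ as possible, and divide each block into three half-open cells of length $h$.

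In each block, match the subjects with $\delta=1$ examined in the first cell to those with $\delta=1$ examined in the third cell. Do this in order of their labels, until one group is exhausted. This gives $n_1$ disjoint pairs $(i_k,j_k)$ with monitoring times $s_k=C_{i_k}$ and $u_k=C_{j_k}$, where $h\le u_k-s_k\le3h$. Define
$$U(b)=\frac1{nh}\sum_{k=1}^{n_1}\hat w_k\{Z_{j_k}(s_k)-Z_{i_k}(s_k)\}e^{b'D_k},\qquad D_k=\int_{s_k}^{u_k}Z_{j_k}(t)\,dt, \tag{2.3}$$
with $\hat w_k=1$.

Both members of a pair are known to have been event-free at $s_k$, so symptoms do not enter the comparison. The factor $e^{\beta_0'D_k}$ corrects for the additional risk that the later member has survived.

### 2.2 Dependent Censoring

As in [1, 2], suppose instead that, given $(T,Z)$, the time $C$ has hazard
$$\lambda_c(t)r(t),\qquad r(t)=e^{\gamma_0'Z(t)},\qquad 0\le t<\tau. \tag{2.4}$$
Put $H(t)=\int_0^tr\lambda_c\,du$, $Y_i(t)=I(C_i\ge t)$ and $N^c(t)=\sum_iI(C_i\le t)$. Let $\hat\gamma$ be any estimator for which
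$$P(\|\hat\gamma-\gamma_0\|_1\le\rho_n)\to1 \tag{2.5}$$
with some sequence $\rho_n\le1$. This is an ordinary Cox regression problem, and rates $\rho_n$ are available from [18] in fixed dimension and from [19] for the Lasso, under the conditions of those papers. With the Breslow estimator $d\hat\Lambda_c=dN^c/\sum_iY_ie^{\hat\gamma'Z_i}$, use (2.3) with
$$\hat w_k=\exp\Big\{\int_{(s_k,u_k]}e^{\hat\gamma'Z_{j_k}(t)}d\hat\Lambda_c(t)-\hat\gamma'Z_{i_k}(s_k)-\hat\gamma'Z_{j_k}(u_k)\Big\}.$$
To treat both cases together, we set $r=1$, $H=0$ and $\rho_n=0$ under independent censoring.

## 3 Adaptive Lasso Estimation Procedure

We use the following conditions, in which $R$, $\kappa$ and $c_0$ are positive constants.

**(C1)** Every coordinate of $Z$ lies in $[-1,1]$, $|\lambda_0|\le R$ and $\|\beta_0\|_1\le R$. The support $S$ of $\beta_0$ has at most $q$ elements, where $q\ge1$.

**(C2)** $\mathrm{Var}\{v'Z(s)\mid T>s\}\ge\kappa\|v\|^2$ for all $v$ and all $s\in J$.

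**(C3)** Under independent censoring, $G(B)\ge c_0|B|$ for all intervals $B\subset J$. Under dependent censoring, $c_0\le\lambda_c\le1/c_0$ on $[0,t_2]$, $\|\gamma_0\|_1\le R$, and (2.5) holds.

The variation of the covariates before the event is measured by
$$\omega(x)=\sup E\big[\{v'(Z(t)-Z(s))\}^2\mid T>t\big],$$
where the supremum is over $\|v\|=1$ and $s,t\in J$ with $0\le t-s\le x$. Apart from boundedness, these conditions say nothing about $Z$ after $T$.

The function $U$ need not be a gradient, so we define a Lasso estimator through its first-order condition. Let $\mathcal B=\{b:\|b\|_1\le R\}$ and $\nu>0$. Take any points $b^1,\dots,b^N\in\mathcal B$ such that
$$\frac1N\sum_{l=1}^N\big\{U(b^l)'(b^l-b)+\nu\|b^l\|_1\big\}\le\nu\|b\|_1+\nu^2\quad\text{for all }b\in\mathcal B, \tag{3.1}$$
and put $\tilde\beta=N^{-1}\sum_lb^l$. Section 5 computes such points. The adaptive Lasso step minimizes
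$$\tfrac12\|b-\tilde\beta\|^2+\mu^2\sum_j|b_j|/|\tilde\beta_j|,$$
and the support of the minimizer is $\hat S=\{j:|\tilde\beta_j|>\mu\}$.

**Theorem 3.1** Assume (2.1) and (C1)–(C3). There are positive constants $c_*$, depending only on $(R,\kappa,c_0,\tau)$, and $A_0,K_0$, depending also on $J$, with the following property. Let $p$, $q$, $h$ and the law of the data depend on $n$, let $\ell_n-\log p\to\infty$, and suppose that
$$1/n\le h\le|J|/3,\qquad\omega(3h)\le c_*,\qquad\nu\ge A_0h^{-1}\big(\sqrt{\ell_n/n}+\rho_n\big). \tag{3.2}$$
Then, with probability tending to one,
$$\|\tilde\beta-\beta_0\|\le K_0\sqrt q\,\nu.$$
On this event, $\hat S=S$ whenever $K_0\sqrt q\,\nu\le\mu<\frac12\min_{j\in S}|\beta_{0j}|$.

**Proof** Below, $c$ and $K$ are positive constants that may change from line to line. By (2.2), $EX(t)=1$, so $P(T>t)\ge e^{-2R\tau}$.

*Step 1: the number of pairs.* By (C3), each cell $B$ has $P(C\in B,\delta=1)\ge ch$. In a given block, count the event-free subjects from the first half of the sample in the first cell, and those from the second half in the third cell. These counts are independent binomial variables with means at least $cnh\ge c$. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $c$. The expected number of pairs in the block is therefore at least $cnh$.

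There are at least $|J|/(6h)$ blocks, so $En_1\ge cn$. Changing one subject changes $n_1$ by at most one. By McDiarmid's inequality, $n_1\ge cn$ with probability tending to one.

*Step 2: the conditional mean.* Let $U^0$ be (2.3) with $\hat w_k$ replaced by the bounded weight
$$w_k=\frac{\exp\{H_{j_k}(u_k)-H_{j_k}(s_k)\}}{r_{i_k}(s_k)\,r_{j_k}(u_k)}.$$
Condition on all $(C_i,\delta_i)$. This fixes the pairs and leaves the subjects independent. Let $\bar U$ be the conditional mean of $U^0$.

Consider a pair with times $s<u$, and put $d=u-s$. Let $P_s$ be the probability measure proportional to $I(T>s)e^{-H(s)}dP$, and let $\bar z=E_sZ(s)$. The conditional laws of the earlier and later subjects are proportional to
$$r(s)\,dP_s\qquad\text{and}\qquad r(u)e^{-\{H(u)-H(s)\}}I(T>u)\,dP_s.$$
The weight cancels the factors involving $r$ and $H$, and both normalizing constants are at most $e^R$. With $D=\int_s^uZ\,dt$, the mean of the summand is thus
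$$c_{s,u}E_s\big[\{Z(s)-\bar z\}I(T>u)e^{b'D}\big],\qquad c_{s,u}\ge e^{-2R}. \tag{3.3}$$

By (2.2), $dQ=I(T>u)e^{\Lambda(u)-\Lambda(s)}dP_s$ is a probability measure that agrees with $P_s$ on $\mathcal F_s$. For $b\in\mathcal B$ put
$$v=b-\beta_0,\qquad\xi=v'\{Z(s)-\bar z\},\qquad\varrho=\int_s^uv'\{Z(t)-Z(s)\}dt.$$
Then $E_Q\xi=0$ and $v'D=d\,v'\bar z+d\xi+\varrho$. The inner product of $v$ with (3.3) equals
$$c_{s,u}\,e^{\Lambda_0(s)-\Lambda_0(u)+d\,v'\bar z}\,E_Q\{\xi(e^{d\xi+\varrho}-1)\},$$
and the factor before the expectation is at least $c$.

Since $|d\xi+\varrho|\le4R\tau$, we can write $e^{d\xi+\varrho}-1=\vartheta(d\xi+\varrho)$ with $e^{-4R\tau}\le\vartheta\le e^{4R\tau}$. Also $\xi(d\xi+\varrho)\ge d\xi^2/2-\varrho^2/(2d)$. Hence
$$E_Q\{\xi(e^{d\xi+\varrho}-1)\}\ge\frac d2\Big(e^{-4R\tau}E_Q\xi^2-e^{4R\tau}E_Q\frac{\varrho^2}{d^2}\Big).$$

The density of $P_s$ with respect to $P(\cdot\mid T>s)$ is bounded below, so (C2) gives $E_Q\xi^2\ge c\|v\|^2$. For $t\in[s,u]$ we have $dQ/dP\le KI(T>t)$, so Jensen's inequality gives $E_Q\varrho^2/d^2\le K\omega(3h)\|v\|^2$. None of these constants depends on $J$. If $c_*$ is small enough, each pair therefore contributes at least $ch\|v\|^2$. On the event of Step 1, there is thus a constant $\kappa_1>0$ with
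$$(b-\beta_0)'\bar U(b)\ge\kappa_1\|b-\beta_0\|^2\quad\text{for all }b\in\mathcal B. \tag{3.4}$$

*Step 3: fluctuations.* Expand $e^{b'D_k}$ in a power series. The part of $nhU^0(b)$ of degree $l$ in $b$ has $p^{l+1}$ coefficients, indexed by a coordinate of $U^0$ and an ordered $l$-tuple of coordinates of $b$. Each coefficient is a sum of at most $n$ conditionally independent variables bounded by $K\tau^l$.

By Hoeffding's inequality, a given coefficient deviates from its mean by more than $K\tau^l\sqrt{2n(l+1)\ell_n}$ with probability at most $2e^{-(l+1)\ell_n}$. The sum of these probabilities is $2\sum_{l\ge0}(pe^{-\ell_n})^{l+1}\to0$. Outside these events,
$$\sup_{b\in\mathcal B}\|U^0(b)-\bar U(b)\|_\infty\le\frac Kh\sqrt{\frac{\ell_n}n}\sum_{l\ge0}\frac{\sqrt{l+1}\,(R\tau)^l}{l!}\le\frac Kh\sqrt{\frac{\ell_n}n}. \tag{3.5}$$

*Step 4: estimated weights.* This step is needed only under dependent censoring. With probability tending to one, $\sum_iY_i(t_2)\ge cn$ and $\|\hat\gamma-\gamma_0\|_1\le\rho_n$. On this event all $\log\hat w_k$ are bounded.

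Replacing $\hat\gamma$ by $\gamma_0$ changes each ratio $e^{\hat\gamma'Z_j}/\sum_iY_ie^{\hat\gamma'Z_i}$ by a factor between $e^{-2\rho_n}$ and $e^{2\rho_n}$. It therefore changes $\log\hat w_k$ by at most $K\rho_n$. After this replacement, $\log\hat w_k-\log w_k=B_{j_k}(u_k)-B_{j_k}(s_k)$, where
$$B_j(t)=\int_0^tI\Big(\sum_iY_i\ge cn\Big)\frac{Y_jr_j}{\sum_iY_ir_i}\Big(dN^c-\lambda_c\sum_iY_ir_i\,du\Big).$$
Given all $(T_i,Z_i)$, this is a martingale whose predictable variation at $t_2$ is at most $K/n$. Doob's inequality gives $E\sup_{t\le t_2}|B_j(t)|\le K/\sqrt n$. Since $\ell_n\to\infty$, Markov's inequality shows that, with probability tending to one,
$$\sup_{b\in\mathcal B}\|U(b)-U^0(b)\|_\infty\le\frac K{nh}\sum_k|\hat w_k-w_k|\le\frac Kh\big(\sqrt{\ell_n/n}+\rho_n\big). \tag{3.6}$$

*Step 5: conclusion.* For large $A_0$, (3.5) and (3.6) give $\sup_{\mathcal B}\|U-\bar U\|_\infty\le\nu/2$. For $b\in\mathcal B$ and $v=b-\beta_0$, we have $\|b\|_1-\|\beta_0\|_1\ge\|v\|_1-2\sqrt q\|v\|$. Together with (3.4), this gives
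$$U(b)'v+\nu\|b\|_1-\nu\|\beta_0\|_1\ge\kappa_1\|v\|^2-2\nu\sqrt q\|v\|\ge\frac{\kappa_1}2\|v\|^2-\frac{2q\nu^2}{\kappa_1}.$$
Average this over $b^1,\dots,b^N$, apply (3.1) with $b=\beta_0$, and use convexity. We obtain
$$\frac{\kappa_1}2\|\tilde\beta-\beta_0\|^2\le\nu^2(1+2q/\kappa_1).$$
This proves the error bound. Under the condition on $\mu$, it gives $|\tilde\beta_j|\le\mu$ for $j\notin S$ and $|\tilde\beta_j|>\mu$ for $j\in S$. ∎

**Remark** Let $p$ be fixed and let $\mathrm{Var}\{Z(t_1)\mid T>t_1\}$ be nonsingular. By right-continuity and dominated convergence, both (C2) and $\omega(3h)\le c_*$ hold on every sufficiently short window starting at $t_1$.

We next show that the factor $h^{-1}$ is unavoidable. Fix $R\ge1$, $\kappa\le1/2$, and a law $G$ that satisfies (C3) and is carried by $[t_0,\tau]$ for some $t_0>0$. For $0<\epsilon\le\min(1,\tau)$, let $\mathcal P(p,q,\epsilon)$ consist of all laws with independent censoring by $G$ that satisfy (2.1), (C1), (C2) and $\omega(x)\le4x/\epsilon$ for all $x$.

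**Theorem 3.2** Suppose that $p\to\infty$, $q\le\sqrt p$ and $q\sqrt{\log p/n}\le\epsilon$. Put $\theta_n=\epsilon^{-1}\sqrt{\log p/n}$. There are constants $c,K>0$, not depending on $(n,p,q,\epsilon)$, such that the following hold.

(1) (Upper bound) With $h$ a small multiple of $\epsilon$ and $\nu$ a large multiple of $\theta_n$,
$$\sup_{\mathcal P(p,q,\epsilon)}P\big(\|\tilde\beta-\beta_0\|>K\sqrt q\,\theta_n\big)\to0.$$

(2) (Lower bound) For large $n$, every estimator $\bar\beta$ satisfies
$$\sup_{\mathcal P(p,q,\epsilon)}P\big(\|\bar\beta-\beta_0\|\ge c\sqrt q\,\theta_n\big)\ge\tfrac12.$$
Moreover, every estimator of $S$ errs with probability at least $1/2$ at some law in the class whose nonzero coefficients are all at least $c\theta_n$. Both lower bounds are realized on a family in which $\lambda_0$ and the law of $Z$ are fixed and known.

**Proof** (1) Apply Theorem 3.1 with $\ell_n=2\log p$ along an arbitrary sequence of laws. The requirement $nh\ge1$ holds eventually because $n\epsilon\ge\log p$.

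(2) Let the coordinates of $Z$ be independent stationary Markov chains on $\{-1,1\}$ that switch at rate $1/(2\epsilon)$. Each has mean zero and covariance $e^{-|t-s|/\epsilon}$. Take $\lambda_0=1$ and any $\beta$ with $\|\beta\|_1\le1/\{16(1+\tau)\}$. We construct feedback that hides most of the effect of $\beta$.

Define $\eta_j$ and $\zeta_j$ by
$$\sinh2\eta_j=2\epsilon\beta_j,\qquad\zeta_j=(\cosh2\eta_j-1)/(2\epsilon).$$
Then $|\eta_j|\le\epsilon|\beta_j|$ and $0\le\zeta_j\le\epsilon\beta_j^2$. The generator of the chain maps $e^{\eta_jz}$ to $(\zeta_j-\beta_jz)e^{\eta_jz}$. By Dynkin's formula and independence, the process equal to $1$ on $[0,\epsilon]$ and to
$$L(t)=\exp\Big[\eta'\{Z(t)-Z(\epsilon)\}+\int_\epsilon^t\Big\{\beta'Z(u)-\sum_j\zeta_j\Big\}du\Big]$$
for $t\ge\epsilon$ is a martingale. We have $\pi_\beta(t):=L(t)e^{-\Lambda(t)}=e^{-t+y(t)}$, where
$$y(t)=-\beta'Z^*(t\wedge\epsilon)+\eta'\{Z(t)-Z(t\wedge\epsilon)\}-(t-\epsilon)_+\sum_j\zeta_j.$$

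The bounds on $\eta_j$ and $\zeta_j$ give $|y(t)|\le4\|\beta\|_1t\le\min(t,1)/4$. Lemma 2.1(2) therefore provides a law $P_\beta$ satisfying (2.1) with coefficient $\beta$. On $\mathcal F_t$, the law of $Z$ given $T>t$ has density $\pi_\beta(t)/E\pi_\beta(t)\in[1/2,2]$ with respect to the unconditional law. Hence (C2) holds with $\kappa=1/2$, and $\omega(x)\le4(1-e^{-x/\epsilon})\le4x/\epsilon$.

The coordinates are independent and centered, so the three terms of $y(t)$ have $L^2$ norms at most $\epsilon\|\beta\|$, $2\epsilon\|\beta\|$ and $\epsilon\|\beta\|$. Only the conditional law of $\delta$ depends on $\beta$. Thus, for one observation,
$$\mathrm{KL}(P_\beta,P_0)\le E\frac{\{\pi_\beta(C)-e^{-C}\}^2}{e^{-C}(1-e^{-C})}\le\frac{64\,\epsilon^2\|\beta\|^2}{1-e^{-t_0}}. \tag{3.7}$$

For $q\le p/4$, there is a set of binary $p$-vectors, each with $q$ ones, whose pairwise Hamming distances exceed $q/2$ and whose log-cardinality is at least $0.23\,q\log(p/q)$ [20, Lemma 4.10]. Here the log-cardinality is at least $0.11\,q\log p$. Multiply these vectors by $c_1\theta_n$. Since $q\theta_n\le1$, they give laws in $\mathcal P(p,q,\epsilon)$ when $c_1$ is small.

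By (3.7) and Fano's inequality, every rule for identifying the vector has average error probability at least
$$1-\frac{Kc_1^2q\log p+\log2}{0.11\,q\log p}.$$
This is at least $1/2$ for small $c_1$ and large $p$. The vectors have distinct supports and are more than $c_1\theta_n\sqrt{q/2}$ apart. Both assertions follow. ∎

For bounded $q$, Theorems 3.1 and 3.2 show that $\theta_n$ is also the exact order of the smallest effect that can be selected reliably over this class.

## 4 Oracle Property and Efficiency

In this section censoring is independent, the law of $(T,Z,C)$ does not change with $n$, and $S$ is finite and nonempty. Either $p$ is fixed, or $Z$ has infinitely many coordinates, of which the first $p\to\infty$ are recorded. In the latter case (2.1) and $\mathcal F_t$ refer to the whole process. By (2.2), the recorded coordinates also satisfy the model once they include $S$.

Let $\mathbb D$ be a countable dense subset of $[0,\tau]$ containing $0$ and all atoms of $G$, such as scheduled sacrifice times. An *$s$-monomial* is a finite product, possibly empty, of coordinates of $Z$ evaluated at times in $\mathbb D\cap[0,s]$. Put $Y(s)=I(C\ge s)$ and $x(b)=\delta e^{b'Z_S^*(C)}$ for $b\in\mathbb R^S$. For $s<u$ in $\mathbb D$, an $s$-monomial $\phi$ and a $0$-monomial $\phi_0$, consider
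$$E\{x(b)\phi Y(s)\}E\{x(b)Y(u)\}-E\{x(b)\phi Y(u)\}E\{x(b)Y(s)\}, \tag{4.1a}$$
$$E\{\phi Y(s)\}EY(u)-E\{\phi Y(u)\}EY(s), \tag{4.1b}$$
$$E\{x(b)\phi_0\}-Ex(b)\,E\phi_0. \tag{4.1c}$$
The monomials range over all covariates, including those outside $S$.

Enumerate these countably many functions of $b$, and let $\Delta(b)$ be the vector of the first $k=k_n$. We let $k_n\to\infty$ slowly enough that only recorded coordinates occur. Let $\hat\Delta(b)$ be the same vector with expectations replaced by sample means. Let $\hat\Gamma$ be its derivative and $\hat\Sigma$ the plug-in delta-method covariance matrix of $\sqrt n\hat\Delta$, both evaluated at $\tilde\beta_S$. Define
$$\hat W=(\hat\Sigma+k^{-1}\mathrm{Id})^{-1},\qquad\hat{\mathcal I}=\hat\Gamma'\hat W\hat\Gamma,\qquad\hat\beta_S=\tilde\beta_S-\hat{\mathcal I}^{-1}\hat\Gamma'\hat W\hat\Delta(\tilde\beta_S). \tag{4.2}$$
The estimator $\hat\beta$ is obtained by using $\hat S$ for $S$ in (4.2) and setting the other coordinates to zero.

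Define a probability measure $\tilde P$ on $\mathcal F_\tau$ by $\tilde E\phi=E\{\phi X(\tau)\}$. Its density process is $L$. The next condition is needed only for efficiency.

**(C4)** $G$ is carried by $[t_0,\tau]$ with $t_0>0$, the completed filtration $\mathcal F_t$ is right-continuous, and $c\le\pi(t)\le e^{-ct}$ on $[0,\tau]$ for some $c>0$.

**Theorem 4.1** In this setting, assume (2.1) and (C1)–(C3) with constants free of $p$, and assume that $\lambda(t)$ is bounded away from zero. Take $\ell_n=\log(np)$ and a fixed $h$ satisfying (3.2), with equality for $\nu$. Suppose that $\mu\to0$, $\mu/\nu\to\infty$ and $k_n^4\ell_n/\sqrt n\to0$. Then:

(1) (Sparsity) $P(\hat S=S)\to1$.

(2) (Asymptotic normality) $\hat{\mathcal I}$ converges in probability to a positive definite matrix $\mathcal I$, and $\sqrt n(\hat\beta_S-\beta_{0S})\to N(0,\mathcal I^{-1})$ in distribution.

(3) (Efficiency) If (C4) also holds, then $\hat\beta_S$ is regular and semiparametrically efficient in model (2.1) with independent censoring, $S$ known, and $\lambda_0$, $G$ and the covariate dynamics unknown. The information is
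$$v'\mathcal Iv=\inf E\Big[m(C)^2+\frac{\pi(C)}{1-\pi(C)}\big\{v'Z_S^*(C)+f(C)+m(C)-\tilde m(C)\big\}^2\Big]. \tag{4.3}$$
The infimum is over $f\in L^2(G)$ and over mean-zero square-integrable $\mathcal F_t$-martingales $m$ under $P$ and $\tilde m$ under $\tilde P$ with $m(0)=\tilde m(0)$.

**Proof** (1) This follows from Theorem 3.1, which also gives $\|\tilde\beta-\beta_0\|=O_p(e_n)$ with $e_n=\sqrt{\ell_n/n}$. From now on we work on $\{\hat S=S\}$.

(2) Write $x=x(\beta_{0S})$, $d\tilde G=e^{-\Lambda_0}dG$, $G_s=G[s,\tau]$ and $\tilde G_s=\tilde G[s,\tau]$. By (2.2), every bounded measurable adapted process $a$ satisfies
$$E\{xa(C)\}=\int\tilde Ea(t)\,d\tilde G(t),\qquad Ea(C)=\int Ea(t)\,dG(t).$$
Also $\tilde P=P$ on $\mathcal F_0$. Hence all the functions (4.1) vanish at $\beta_{0S}$. The influence functions of their sample versions are
$$x(\phi-\tilde E\phi)\{\tilde G_uY(s)-\tilde G_sY(u)\}, \tag{4.4a}$$
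$$(\phi-E\phi)\{G_uY(s)-G_sY(u)\}, \tag{4.4b}$$
$$(x-\tilde G_0)(\phi_0-E\phi_0). \tag{4.4c}$$
Let $\mathcal M$ be their closed linear span in $L^2$. Each of them has the form $\psi=xa_1(C)+a_0(C)$, where $a_0,a_1$ are adapted and
$$\tilde Ea_1(t)=Ea_0(t)=0\ \text{ for $G$-a.e. }t,\qquad\int a_1\,d\tilde G=-\int a_0\,dG\ \text{ is $\mathcal F_0$-measurable}. \tag{4.5}$$
The gradient at $\beta_{0S}$ of the corresponding function (4.1) is $E\{xa_1(C)Z_S^*(C)\}$.

Let $\chi(t)=\int_0^tZ_S(u-)\{\lambda_0(u)+\beta_0'Z(u-)\}^{-1}dM(u)$ and $\chi=\chi(\tau)$. This is a bounded $\mathcal G_t$-martingale starting at zero, and $\chi(t)=-Z_S^*(t)$ on $\{T>t\}$. Therefore
$$E\{xa_1(C)\chi\}=-E\{xa_1(C)Z_S^*(C)\},\qquad E\{a_0(C)\chi\}=E\Big(\chi\int a_0\,dG\Big)=0.$$
If $\Psi$ is the vector of the first $k$ influence functions, the derivative of $\Delta$ at $\beta_{0S}$ is thus $\Gamma=-E(\Psi\chi')$. Let $\chi^*$ be the coordinatewise projection of $\chi$ on $\mathcal M$, and define $\mathcal I=E(\chi^*\chi^{*\prime})$.

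*Nonsingularity.* Suppose that $v'\mathcal Iv=0$. Then all the gradients are orthogonal to $v$. Fix $s\in\mathbb D$ in the interior of $J$, and let $\sigma(t)$ be the $\tilde P$-covariance of $v'Z_S(s)$ and $v'Z_S^*(t)$. Taking the coordinates of $Z_S(s)$ as $\phi$ in (4.4a), we get
$$\tilde G_u\int_{[s,\tau]}\sigma\,d\tilde G=\tilde G_s\int_{[u,\tau]}\sigma\,d\tilde G\quad\text{for all $u>s$ in $\mathbb D$}.$$
By (C3), the continuous function $\sigma$ is then constant on a right neighborhood of $s$. Its right derivative at $s$ is the $\tilde P$-variance of $v'Z_S(s)$. Since $\tilde P$ is equivalent to $P(\cdot\mid T>s)$ on $\mathcal F_s$, (C2) forces $v=0$.

*The regularized projection.* Put $\Sigma=E(\Psi\Psi')$, $W=(\Sigma+k^{-1}\mathrm{Id})^{-1}$ and $\chi_k=-\Gamma'W\Psi$. The $j$th coordinate of $\chi_k$ is $\alpha'\Psi$, where $\alpha$ minimizes
$$E(\chi_j^*-\alpha'\Psi)^2+\|\alpha\|^2/k.$$
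The minimum tends to zero, as one sees by inserting a fixed finite linear combination close to $\chi_j^*$. Hence $\chi_k\to\chi^*$ in $L^2$, and $\Gamma'W\Gamma=E(\chi_k\chi')\to\mathcal I$.

*The expansion.* Each entry of $\hat\Delta$, $\hat\Gamma$ and $\hat\Sigma$ is one of finitely many polynomials in sample means. The functions being averaged, and their first two derivatives in $b$, are uniformly bounded on $\|b\|_1\le R$. Summing entrywise second moments gives
$$\|\hat\Gamma-\Gamma\|=O_p(\sqrt k\,e_n),\qquad\|\hat\Sigma-\Sigma\|=O_p(ke_n),$$
$$\hat\Delta(\tilde\beta_S)=\frac1n\sum_i\Psi(O_i)+\hat\Gamma(\tilde\beta_S-\beta_{0S})+O_p(\sqrt k\,e_n^2).$$
We also have $\|W\|,\|\hat W\|\le k$ and $\|\Gamma\|,\|\hat\Gamma\|\le K\sqrt k$. It follows that $\|\hat\Gamma'\hat W-\Gamma'W\|=O_p(k^{7/2}e_n)$ and $\hat{\mathcal I}-\Gamma'W\Gamma=O_p(k^4e_n)=o_p(1)$. Since $\|n^{-1/2}\sum_i\Psi(O_i)\|=O_p(\sqrt k)$, substitution in (4.2) gives
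$$\sqrt n\,\hat{\mathcal I}(\hat\beta_S-\beta_{0S})=\frac1{\sqrt n}\sum_i\chi_k(O_i)+O_p(k^4e_n+k^2\sqrt n\,e_n^2)=\frac1{\sqrt n}\sum_i\chi^*(O_i)+o_p(1).$$
This proves (2), with influence function $\mathcal I^{-1}\chi^*$.

(3) We show that $\mathcal M$ is the orthogonal complement of the nuisance tangent space among mean-zero functions of $O$.

*Submodels.* Take $v\in\mathbb R^S$, a Lipschitz function $f$ with $f(0)=0$, and a bounded $g$ with $\int g\,dG=0$. Take bounded martingales $m,\tilde m$ as in (4.3) that are constant in time on some interval $[0,s]$, $s>0$. For small $|\theta|$, let
$$dG_\theta=(1+\theta g)\,dG,\qquad dP_\theta=\{1+\theta m(\tau)\}\,dP\ \text{ on }\mathcal F_\tau,$$
$$\Lambda_\theta=\Lambda+\theta(f+v'Z_S^*),\qquad L_\theta=L\,\frac{1+\theta\tilde m}{1+\theta m}.$$
The new hazard is positive. Since $L(1+\theta\tilde m)$ is a $P$-martingale, $L_\theta$ is a $P_\theta$-martingale, and $L_\theta(0)=1$. For $\pi_\theta=L_\theta e^{-\Lambda_\theta}$ we have $|\log\{\pi_\theta(t)/\pi(t)\}|\le K|\theta|t$, so $\pi_\theta(t)\le e^{-ct/2}$.

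By Lemma 2.1(2), this defines a submodel of (2.1) with coefficient $\beta_{0S}+\theta v$, passing through the true law of $O$. By (C4), its likelihood ratio is smooth in $\theta$ with bounded derivatives. Its score is
$$g(C)+m(C)+\frac{\delta-\pi(C)}{1-\pi(C)}\big\{\tilde m(C)-m(C)-f(C)-v'Z_S^*(C)\big\}. \tag{4.6}$$
The scores with $v=0$ form a linear space. Call its closure $\mathcal T$.

*The orthogonal complement.* Let $\mathcal A\subset L^2(G\otimes P)$ be the space of square-integrable functions of $t$ and the path up to $t$. Since $\pi(C)$ is bounded away from $0$ and $1$, every square-integrable function of $O$ can be written as $\psi=xa_1(C)+a_0(C)$ with $a_0,a_1\in\mathcal A$. Its inner product with (4.6) at $v=0$ is
$$\int(g-f)\,\tilde Ea_1\,d\tilde G+\int g\,Ea_0\,dG+\tilde E\Big\{\tilde m(\tau)\int a_1\,d\tilde G\Big\}+E\Big\{m(\tau)\int a_0\,dG\Big\}. \tag{4.7}$$
This vanishes under (4.5), so $\mathcal M\perp\mathcal T$.

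Conversely, suppose that $E\psi=0$ and $\psi\perp\mathcal T$. Varying $f$ and then $g$ gives the first part of (4.5). Next take $\tilde m=0$ and $m(\tau)=\xi-E(\xi\mid\mathcal F_s)$ for bounded $\mathcal F_\tau$-measurable $\xi$. This shows that $\int a_0\,dG$ is $\mathcal F_s$-measurable for every $s>0$, and hence $\mathcal F_0$-measurable. The same argument applies to $\int a_1\,d\tilde G$, because $\tilde P$ and $P$ are equivalent. Taking $m=\tilde m$ constant in time shows that the two integrals sum to zero. Thus (4.5) holds.

*Density of the moments.* It remains to show that (4.5) implies $\psi\in\mathcal M$. With $\xi_0=\int a_1\,d\tilde G$, write
$$\psi=(x-\tilde G_0)\xi_0/\tilde G_0+x\{a_1(C)-\xi_0/\tilde G_0\}+\{a_0(C)+\xi_0\}.$$
The first term is in $\mathcal M$, since $E\xi_0=0$ and polynomials in $Z(0)$ are dense in $L^2(\mathcal F_0)$.

For the third term put $a=a_0+\xi_0$, so that $Ea(t)=0$ and $\int a\,dG=0$. The functions $\phi I(t\ge s)$, with $s\in\mathbb D$ and $\phi$ an $s$-monomial, are bounded and closed under multiplication. They generate the $\sigma$-field of $\mathcal A$ up to null sets. Indeed, they determine $t$, the path before $t$, and $Z(t)$ when $t\in\mathbb D$, while $Z(C)=Z(C-)$ almost surely on $\{C\notin\mathbb D\}$. By the monotone class theorem, their span is dense in $\mathcal A$.

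For $u\in\mathbb D$ with $G_u>0$, define a bounded operator on $\mathcal A$ by
$$(\mathcal K_uy)(t)=y^\circ(t)I(t<u)-\frac{I(t\ge u)}{G_u}\int_{[0,u)}y^\circ\,dG,\qquad y^\circ(t)=y(t)-Ey(t).$$
It sends $\phi I(t\ge s)$ to zero if $s\ge u$, and to (4.4b) divided by $G_u$ if $s<u$. It therefore maps all of $\mathcal A$ into $\mathcal M$.

Because $\int a\,dG=0$, the function $\mathcal K_ua$ is obtained from $a$ by replacing it on $[u,\tau]$ with its $G$-average there. If the right endpoint of the support of $G$ is an atom, take $u$ to be this point, and then $\mathcal K_ua=a$. Otherwise let $u$ increase to it, and then
$$\|a-\mathcal K_ua\|_{L^2}^2\le E\int_{[u,\tau]}a^2\,dG\to0.$$
So the third term is in $\mathcal M$. The same argument with $(\tilde G,\tilde P)$ and (4.4a) handles the second term. The relevant norms are equivalent, since $L$ and $e^{-\Lambda_0}$ are bounded above and below.

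*Conclusion.* By (4.6), a score for $\beta_S$ is $-Z_S^*(C)\{\delta-\pi(C)\}/\{1-\pi(C)\}$. Its inner product with each function in (4.4) is $-E\{xa_1(C)Z_S^*(C)\}$, the same as that of $\chi$. Its projection on $\mathcal M$, which is the efficient score, is therefore $\chi^*$. An asymptotically linear estimator with the efficient influence function is efficient [21, Lemmas 25.23 and 25.25].

The estimator is also regular along every other differentiable submodel. If such a submodel has score $\dot l$ and coefficient derivative $v$, differentiating the identities $\Delta=0$ gives $E(\Psi\dot l)=-\Gamma v$. Hence $E(\chi^*\dot l)=\lim\Gamma'W\Gamma v=\mathcal Iv$, and Le Cam's third lemma applies.

Finally, $v'\mathcal Iv$ is the infimum of the second moment of (4.6) over the nuisance directions. The term $g(C)$ is orthogonal to the rest and may be dropped, which leaves the expression in (4.3). The larger class of $(f,m,\tilde m)$ allowed there does not lower the infimum, since by (4.7) the corresponding nuisance functions are still orthogonal to $\mathcal M$. ∎

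## 5 Computational Algorithm

Points satisfying (3.1) can be found by projected subgradient steps, with the standard regret argument [22]. Let $\Pi$ be the Euclidean projection onto $\mathcal B$, and put
$$B=\sqrt p\,\big(e^{R\tau}h^{-1}\max_k\hat w_k+\nu\big),\qquad\eta=\nu^2/B^2,\qquad N=\lceil R^2B^2/\nu^4\rceil.$$
Starting from $b^1=0$, iterate
$$g^l=U(b^l)+\nu\,\mathrm{sign}(b^l),\qquad b^{l+1}=\Pi(b^l-\eta g^l).$$
Since $n_1\le n/2$, we have $\|g^l\|\le B$. For every $b\in\mathcal B$,
$$\|b^{l+1}-b\|^2\le\|b^l-b\|^2-2\eta(g^l)'(b^l-b)+\eta^2B^2.$$
Summation gives
$$\frac1N\sum_l(g^l)'(b^l-b)\le\frac{R^2}{2\eta N}+\frac{\eta B^2}2\le\nu^2.$$
As $\mathrm{sign}(b^l)'(b^l-b)\ge\|b^l\|_1-\|b\|_1$, this implies (3.1).

Under the conditions of Theorem 3.1, the weights are bounded with probability tending to one, and then $N=O(pn^2)$. Once the pairs and weights are formed, each iteration takes $O(np+p\log p)$ operations.

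## 6 Examples

**Example 6.1** (Failure of the partial likelihood.) Let $p=1$, $\tau=2$, $\lambda_0=1$ and $Z(t)=VI(t\ge1)$, where $V=\pm1$ with equal probabilities. Let $L(t)=1$ for $t<1$ and $L(t)=e^{aV}/\cosh a$ for $t\ge1$. For $|a|,|\beta_0|\le1/4$, Lemma 2.1 gives a model with
$$\pi(t)=e^{-t}\exp[\{a-\beta_0(t-1)\}V]/\cosh a,\qquad1\le t\le2.$$
Let $C$ be independent and uniform on $[1,2]$. Conditions (C1)–(C4) hold, with $\omega=0$ on any window inside $(1,2)$.

For the log partial likelihood $l_1$ of [1], the concave function $n^{-1}\{l_1(b)-l_1(0)\}$ converges in probability to
$$l(b)=-E\big[\delta\{bV(C-1)+\log\cosh(b(C-1))\}\big].$$
This limit is strictly concave and has a finite maximizer $b^*$, whose sign is that of
$$l'(0)=-\frac1{\cosh a}\int_1^2(t-1)e^{-t}\sinh\{a-\beta_0(t-1)\}\,dt.$$
By concavity, the partial likelihood estimator converges to $b^*$. If $b^*\ne0$, so does the adaptive Lasso of [1], since its penalty tends to zero.

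If $\beta_0=0$ and $a<0$, then $b^*>0$, and a pure symptom is selected with probability tending to one. If $0<\beta_0\le a$, then $b^*<0$, and a harmful covariate is reported as protective. Theorem 3.1 recovers $\beta_0$ in both cases.

**Example 6.2** (One monitoring time is not enough.) In the same construction take $C\equiv2$ and $a=\beta_0$, and change $\lambda_0$ to $1-\log\cosh a$ on $[1,2]$. Then $\pi(2)=e^{-2}$, so all $|\beta_0|\le1/4$ give the same law of $O$. Thus the requirement that monitoring times vary cannot be removed.

**Example 6.3** (The cost of allowing feedback.) The proof of (4.3) applies to any finite set $S$ containing the support of $\beta_0$. Restricting the infimum to $m=\tilde m=0$ gives the information for external covariates [3]. For time-independent covariates all the martingales are constant in time, so the two informations coincide.

Now let $Z$ be one of the two-state chains in Theorem 3.2, and let $T$ be an independent standard exponential variable. Then
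$$\mathrm{Var}\,Z^*(t)=2\epsilon t-2\epsilon^2(1-e^{-t/\epsilon}),$$
so the information for external covariates is of order $\epsilon$ as $\epsilon\to0$. In (4.3), take $m=0$, $f=0$ and the martingale $\tilde m(t)=Z^*(t)+\epsilon\{Z(t)-Z(0)\}$. This gives $\mathcal I\le4\epsilon^2/(e^{t_0}-1)$. For this covariate, protection against feedback multiplies the variance bound by a factor of order at least $1/\epsilon$.

## 7 Concluding Remarks

One examination per subject can distinguish risk factors from symptoms without any model for the symptoms. The information comes from comparing the recorded histories of event-free subjects examined at different times. Examples 6.1 and 6.2 give a reason to stagger examinations when covariates may respond to the event.

The results have several limits. A risk factor here means a covariate with a nonzero coefficient in (2.1), so unmeasured confounding is not addressed. The covariate history is required, and a single measurement at necropsy does not suffice for our procedure. Minimax optimality, normality and efficiency are proved only under independent censoring, and the selection threshold is shown to be sharp only for bounded $q$. The tuning parameters depend on the constants in the assumptions. Their data-driven choice and the finite-sample performance of the method remain to be studied.
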